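\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
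\newtheorem{remark}{Remark}

\title{Online Policy Learning with Heterogeneous Patients:\\ The Trade-off between Cohort Size and Follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A mobile health study follows $n$ patients for $T$ decisions each, often updating the treatment policy as data arrive. \citet{GK2026} analyzed online V-learning for patients who share one transition law and have exactly linear value functions, and asked how $n$ and $T$ trade off. We determine the trade-off when each patient has a separate, unknown Markov decision process on $[0,1]^p$, with transition densities bounded above and below and $\alpha$-H\"older dependence on the current state. The minimax error for estimating population policy values, and the minimax regret for learning the best common policy, are both of order
\[
n^{-1/2}+T^{-\alpha/p}\exp\bigl\{-\Theta\bigl(\min\{T,\sqrt{\log n}\}\bigr)\bigr\}.
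\]
As follow-up lengthens, the cohort needed for accuracy $\varepsilon$ therefore passes through three phases. It is infinite until $T$ is of order $\log(1/\varepsilon)$. It then stays at $\exp\{\Theta(\log^2(1/\varepsilon))\}$ until $T$ is nearly $\varepsilon^{-p/\alpha}$, where it falls to order $\varepsilon^{-2}$. No adaptive design improves these phases, and every design with known assignment probabilities bounded away from zero attains them. When $T/\log T\gg n^{p/(2\alpha)}$, a one-pass estimator is asymptotically equivalent to an oracle that knows each patient's value function. It gives Wald intervals for the value of the learned policy without a linear model, an identifiability condition, or convergence of the assignment rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

A mobile health (mHealth) study can gain information by enrolling more patients or by following each patient for longer. V-learning \citep{Luckett2020} uses the resulting trajectories to estimate the discounted value of each policy in a parametric class, and selects the policy with the largest estimate. \citet{GK2026} studied its online version, in which the selected policy is redeployed to the same cohort after every batch. They proved asymptotic normality and oracle equivalence when the cohort size $n$ grows with the follow-up $T$ fixed, and consistency when $T$ grows with $n$ fixed. They left open the trade-off between $n$ and $T$, the effect of approximation error, and data-dependent batch lengths.

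Their model gives all patients the same transition law. One patient's transitions can then stand in for another's, and under enough smoothness and mixing the error is of order $(nT)^{-1/2}$ \citep{Shi2022}. Patients, however, differ in ways that the recorded state does not capture. Pooling their transitions can then recommend the policy that is worst for every one of them, however large $n$ and $T$ are (Remark~\ref{rem:pooling}). It is in this setting that cohort size and follow-up are different resources.

We give each patient a separate nonparametric Markov decision process, drawn from an arbitrary population distribution. Treatment assignment may depend on the past of the whole cohort. Our main result, Theorem~\ref{thm:minimax}, gives the minimax rate displayed in the abstract for all $n$ and $T$. For any fixed $\iota>0$, it implies the following requirements for learning a policy within $\varepsilon$ of the best in the class.
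\begin{center}
\begin{tabular}{ll}
\hline
Length of follow-up & Number of patients needed\\
\hline
$T\le c\log(1/\varepsilon)$ & no number suffices\\
$C\log(1/\varepsilon)\le T\le\varepsilon^{-p/\alpha+\iota}$ & $\exp\{\Theta(\log^2(1/\varepsilon))\}$\\
$T\ge\varepsilon^{-p/\alpha}$ & $\Theta(\varepsilon^{-2})$\\
\hline
\end{tabular}
\end{center}
Thus short follow-up identifies the population value to within $e^{-cT}$, although each patient carries an infinite-dimensional nuisance parameter. Yet a polynomial shortfall from $T=\varepsilon^{-p/\alpha}$ cannot be repaired by any polynomial increase in enrollment.

The upper bound uses three constructions. For long follow-up, we solve each patient's Bellman equation with weights that are fixed before the outcome they multiply. The noise is then a martingale under any design and averages out over the cohort, leaving only approximation error (Lemma~\ref{lem:weights}). For short follow-up, we use the rare patients who return several times to one very small region. The weights are signed and large, but their two-step transition kernel is nonnegative, which controls the bias (Theorem~\ref{thm:short}). Between the two regimes, a doubly robust correction multiplies the gain from smoothness by the gain from repeated visits. The lower bound shows that no procedure can do better, by constructing two populations that can be distinguished only through such visits.

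Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} gives the model and the main estimator. Sections~\ref{sec:long} and~\ref{sec:short} treat long and short follow-up under arbitrary designs. Section~\ref{sec:minimax} gives the minimax rate, and Section~\ref{sec:discussion} discusses its scope. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Policy Learning with a Common Transition Law.}
\citet{Shi2022} give sieve-based intervals for policy values when either $n$ or $T$ grows. Our smoothness condition is their condition (A1), imposed separately on each patient. \citet{KallusUehara2022} develop efficient doubly robust evaluation. \citet{ZJM2022} and \citet{GK2026} account for the dependence created by policies fitted to pooled data. We keep the policy class and reference distribution of the latter paper. We also build on its observation that Bellman residuals are martingale differences under any assignment rule.

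\paragraph{Reinforcement Learning with Heterogeneous Patients.}
Existing guarantees restrict the form of heterogeneity. \citet{ChenSongJordan2022} and \citet{Miao2025} work with latent subgroups. \citet{Bian2023} use individual and time effects that enter additively or through a factor model. These papers study offline data and include individual-level targets. Our target is a population average, and no component of the dynamics need be shared. We know of no earlier minimax rate for this problem, even under a nonadaptive design.

\paragraph{Panel and Functional Data.}
The difficulty is an incidental parameter problem. In parametric dynamic panels, pooling is inconsistent under heterogeneous dynamics \citep{PesaranSmith1995}. Fitting individual parameters leaves a bias of order $1/T$, which can be reduced under stationarity \citep{HahnKuersteiner2011}. With feedback and fixed $T$, mean random coefficients are generally only partially identified \citep{Chamberlain2022,Lee2025}. For discrete regressors, \citet{CFHN2013} show that bounds on average effects can shrink exponentially in $T$. The closest nonparametric result is that of \citet{CaiYuan2011}. For random curves observed on a common grid, they obtain the rate $n^{-1/2}+T^{-\alpha}$ for the mean curve. If the sampling points are instead drawn independently of the curves, their rate is polynomial in $n$ even for bounded $T$. In our problem the sampling distribution is unknown, specific to the patient and affected by treatment, and the rate differs from both.

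\paragraph{Sources of the Methods.}
The inner step of our weighting scheme is a form of the online decorrelation of \citet{Deshpande2018}. Its transpose is a temporal-difference recursion run backward in time, as in the reverse experience replay of \citet{Agarwal2022}. Removing bias with products of independent empirical Gram matrices comes from higher order influence functions \citep{Robins2008,Liu2017}, and fitting nuisance functions on separate samples from \citet{NeweyRobins2018}. The lower bound uses moment matching \citep{Lepski1999} on a fine partition, as in the mixture constructions of \citet{Robins2009}.

\section{Online Learning with Heterogeneous Patients}\label{sec:setup}

\subsection{Data and estimator}

At times $t=1,\ldots,T$, patient $i\in\{1,\ldots,n\}$ is in state $S_t^i\in\cS=[0,1]^p$ and receives a treatment $A_t^i\in\cA=\{a_1,\ldots,a_K\}$, where $K\ge2$. We then observe a utility $U_t^i\in[-1,1]$ and the next state $S_{t+1}^i$. Write $X_t^i=(S_t^i,A_t^i)\in\cX=\cS\times\cA$. Integrals and $L^2$ norms on $\cX$ refer to Lebesgue measure times counting measure.

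The candidate policies are multinomial logistic:
\[
\pi_\beta(a_j;s)=\frac{\exp(s^\top\beta_j)}{\sum_{l=1}^K\exp(s^\top\beta_l)},\qquad \beta_K=0,\quad \beta=(\beta_1,\ldots,\beta_{K-1})\in\cB,
\]
where $\cB\subset\R^{p(K-1)}$ is compact with nonempty interior. An intercept may be added without changing any argument. Fix a discount factor $\gamma\in(0,1)$ and a known reference distribution $R$ with a bounded density on $\cS$. For a function $h$ on $\cX$, put
\[
\bar h(s)=\sum_{a\in\cA}\pi_\beta(a;s)h(s,a),
\]
with the dependence on $\beta$ suppressed.

Let $\alpha>0$ be the smoothness index of Assumption~\ref{ass:types} below. Divide $\cS$ into $m^p$ congruent cubes, called cells. For each cell and treatment, take an orthonormal basis of the polynomials of degree less than $\alpha$ on that cell. Stacking these gives $\Phi:\cX\to\R^q$ with
\begin{equation}\label{eq:basis}
\int\Phi\Phi^\top=I,\qquad \sup_x\|\Phi(x)\|^2\le Cm^p .
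\end{equation}
Let $\Pi_m$ be the orthogonal projection onto the span of $\Phi$. For tuning constants $C_*$, $\Lambda$ and $c_*\le1$, set
\begin{equation}\label{eq:tuning}
L=\lceil C_*\log T\rceil,\qquad m=\lfloor(c_*T/L)^{1/p}\rfloor,\qquad b_l=\Bigl\lfloor\frac{T}{4l^2}\Bigr\rfloor+\Bigl\lfloor\frac T{2L}\Bigr\rfloor,\qquad \eta_l=\frac{\Lambda}{b_l}.
\end{equation}
Since $\sum_{l\le L}b_l\le T$, a trajectory contains $L$ consecutive rounds of lengths $b_1,\ldots,b_L$. These rounds are unrelated to any batches used in assigning treatment. Times after the last round receive weight zero.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Sequential weights for one patient}\label{alg:weights}
\KwIn{one trajectory; a policy parameter $\beta$; a vector $\nu$.}
Set $\nu_1=\nu$\;
\For{$l=1,\ldots,L$}{
Set $\xi=\nu_l$ and $\zeta=0$\;
\For{each time $t$ of round $l$, in increasing order}{
$Z_t=\eta_l\,\Phi(X_t)^\top\xi$\;
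$\xi\leftarrow\xi-Z_t\Phi(X_t)$ and $\zeta\leftarrow\zeta+\gamma Z_t\bar\Phi(S_{t+1})$\;
}
Set $\nu_{l+1}=\xi+\zeta$\;
}
\KwOut{$\sum_tZ_tU_t$.}
\end{algorithm}

The vector $\nu_l$ represents the part of the target that remains to be estimated. Each round uses the Bellman equation to exchange most of it for observed utilities and a discounted remainder. The output is linear in $\nu$, so it equals $\nu^\top\hat\theta^i_\beta$ for a vector $\hat\theta_\beta^i$ computed from patient $i$. Define
\begin{equation}\label{eq:estimator}
\nu_\beta=\int\bar\Phi\,dR,\qquad \hat v_i(\beta)=\nu_\beta^\top\hat\theta_\beta^i,\qquad \hat M(\beta)=\frac1n\sum_{i=1}^n\hat v_i(\beta),\qquad \hat\beta\in\argmax_{\beta\in\cB}\hat M(\beta).
\end{equation}
The assignment probabilities are not used. If $T$ is below the constant $T_0$ of Lemma~\ref{lem:weights}, we set $\hat v_i=0$.

\subsection{Population target and assumptions}

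A \emph{type} $\omega$ consists of an initial state distribution and a conditional law of $(U_t,S_{t+1})$ given $X_t=x$. Write $r_\omega(x)$ for the mean utility and $k_\omega(s'\mid x)$ for the transition density. The value of $\pi_\beta$ for this type is
\[
v_\omega(\beta)=\int\E_{\omega,\pi_\beta}\Bigl[\sum_{t\ge1}\gamma^{t-1}U_t\Bigm|S_1=s\Bigr]dR(s).
\]
The unobserved types $\omega_1,\ldots,\omega_n$ are independent draws from an unknown distribution $G$. The population value and the cohort value are
\[
M(\beta)=\int v_\omega(\beta)\,dG(\omega),\qquad M_n(\beta)=\frac1n\sum_{i=1}^nv_{\omega_i}(\beta).
\]
We regard $M_n$ as the estimator of an oracle who is told every patient's dynamics.

\begin{assumption}[Patient dynamics]\label{ass:types}
There are constants $0<k_-<1<k_+$ and $H>0$ such that every type satisfies $k_-\le k_\omega\le k_+$. For all $a$ and $s'$, the functions $r_\omega(\cdot,a)$ and $k_\omega(s'\mid\cdot,a)$ are $\alpha$-H\"older. That is, with $\ell=\lceil\alpha\rceil-1$, their partial derivatives of orders $1,\ldots,\ell$ are bounded by $H$, and those of order $\ell$ are H\"older continuous with exponent $\alpha-\ell$ and constant $H$.
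\end{assumption}

Nothing else is assumed about $G$, apart from joint measurability of the kernels.

\begin{assumption}[Adaptive design]\label{ass:design}
At time $t$, the design selects probability vectors $\mu_t^1,\ldots,\mu_t^n$ on $\cA$, with all entries at least a constant $\mu_-\in(0,1/K]$. They are functions of an independent random seed and of all data observed up to and including $S_t^1,\ldots,S_t^n$. Let $\cF_t$ be generated by these data, the seed and the types. Given $\cF_t$, the triples $(A_t^i,U_t^i,S_{t+1}^i)$ are independent over $i$, the treatment $A_t^i$ has law $\mu_t^i$, and $(U_t^i,S_{t+1}^i)$ follows the kernel of $\omega_i$ at $X_t^i$.
\end{assumption}

This covers online V-learning, redeployment of $\pi_{\hat\beta}$ at data-dependent times, and algorithms that personalize treatment to each patient's history. Write $\cF_t^+=\cF_t\vee\sigma(A_t^1,\ldots,A_t^n)$. Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $p,K,\alpha,H,k_\pm,\mu_-,\gamma,\cB$ and $R$.

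\begin{remark}[Pooling can select the worst policy]\label{rem:pooling}
Let $\cA=\{0,1\}$ and take two equally likely types $\omega\in\{0,1\}$. The next state is uniform on the upper half of $\cS$ with probability $(1+\omega+a)/4$, and uniform on the lower half otherwise. The utility is $\omega-\gamma a/20$. Treatment has a cost and no benefit, so always treating is worst for every patient.

Under uniform assignment at stationarity, $\E[\omega\mid S_t]$ is $5/8$ on the upper half and $3/8$ on the lower half. The pooled one-step transitions, on which V-learning is based, therefore describe a single process in which the upper half is more rewarding. In that process, always treating gives a value difference of $4/(16-\gamma)$ between the halves. The advantage of treatment is $\gamma/(16-\gamma)-\gamma/20>0$ in every state, so always treating appears optimal. This is the spurious state dependence of \citet{Heckman1981}.
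\end{remark}

We obtain uniformity over the policy class by allowing complex $\beta$. Fix $\kappa>1$ with $\gamma\kappa<1$. By compactness, there is a bounded open set $\cU\subset\CC^{p(K-1)}$ containing $\cB$ on which the logistic denominators have modulus at least $1/2$ and $\sum_a|\pi_\beta(a;s)|\le\kappa$ for all $s$. The values $v_\omega$ and all our value estimators extend holomorphically to $\cU$. Transposes never involve complex conjugation, and vector norms are Euclidean.

\begin{lemma}[Uniformity over policies]\label{lem:uniform}
If $F$ is a random holomorphic function on $\cU$, then $\E\sup_{\cB}|F|^2\le C\sup_{\beta\in\cU}\E|F(\beta)|^2$.
\end{lemma}

\begin{lemma}[Sequential weights]\label{lem:weights}
There are constants $C_*,\Lambda,c_*,T_0$ for which the following holds under Assumptions~\ref{ass:types} and~\ref{ass:design}. Let $T\ge T_0$, $\beta\in\cU$ and $\nu\in\CC^q$. For each patient, $Z_t$ is $\cF_t^+$-measurable and, conditionally on the types,
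\begin{equation}\label{eq:weights}
\E\sum_t|Z_t|^2\le\frac{C\|\nu\|^2}{T},\qquad \E\Bigl(\sum_t|Z_t|\Bigr)^2\le C\|\nu\|^2 .
\end{equation}
Moreover, for every bounded $h:\cX\to\CC$,
\begin{equation}\label{eq:balance}
\E\Bigl|\sum_tZ_t\{h(X_t)-\gamma\bar h(S_{t+1})\}-\nu^\top\!\int\Phi h\Bigr|^2\le C\|\nu\|^2\bigl(m^{-\alpha}\|h\|_2+\|h-\Pi_mh\|_\infty\bigr)^2 .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:setup}. The right side of \eqref{eq:balance} contains no sampling error, even though the basis has dimension of order $T/\log T$. For this reason, averaging over patients leaves no incidental parameter bias of order $1/T$.

\section{Asymptotics for long follow-up}\label{sec:long}

\subsection{Consistency}

\begin{theorem}[Long follow-up]\label{thm:long}
Under Assumptions~\ref{ass:types} and~\ref{ass:design}, for all $n\ge1$ and $T\ge2$,
\[
\Bigl(\E\sup_{\cB}|\hat M-M_n|^2\Bigr)^{1/2}\le C\Bigl\{\frac1{\sqrt{nT}}+\Bigl(\frac{\log T}{T}\Bigr)^{\alpha/p}\Bigr\},\qquad
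\Bigl(\E\sup_{\cB}|M_n-M|^2\Bigr)^{1/2}\le\frac C{\sqrt n}.
\]
The first bound, with $n=1$ on the right, also holds for each $\hat v_i-v_{\omega_i}$.
\end{theorem}

See Appendix~\ref{app:long} for the proof. For a fixed cohort, the theorem shows that $\pi_{\hat\beta}$ becomes optimal in the class for the enrolled patients as $T\to\infty$. No condition on the rank of a Bellman matrix is required.

\subsection{Oracle equivalence and inference for the learned policy}

Let $M^*=\max_\cB M$ and $\cB^*=\argmax_\cB M$. Define
\[
\sigma^2(\beta)=\Var_G\{v_\omega(\beta)\},\qquad \hat\sigma^2(\beta)=\frac1n\sum_{i=1}^n\{\hat v_i(\beta)-\hat M(\beta)\}^2 .
\]

\begin{theorem}[Oracle equivalence]\label{thm:oracle}
Fix $G$ satisfying Assumption~\ref{ass:types}. Let $n\to\infty$ and $\sqrt n(\log T/T)^{\alpha/p}\to0$, with $T\ge2$, along any sequence of designs satisfying Assumption~\ref{ass:design}.
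\begin{enumerate}[label=(\roman*)]
\item We have $\sqrt n\sup_\cB|\hat M-M_n|\to0$ in probability. Also $\sqrt n(\hat M-M)\rightsquigarrow\mathbb Z$ in $C(\cB)$, where $\mathbb Z$ is centered Gaussian with covariance $\Cov_G\{v_\omega(\beta),v_\omega(\beta')\}$.
\item We have $M^*-M(\hat\beta)=o_\P(n^{-1/2})$ and $\sqrt n\{\hat M(\hat\beta)-M^*\}\rightsquigarrow\max_{\cB^*}\mathbb Z$.
\item If $\cB^*=\{\beta^*\}$ and $\sigma(\beta^*)>0$, then $\sqrt n\{\hat M(\hat\beta)-M(\hat\beta)\}/\hat\sigma(\hat\beta)\rightsquigarrow N(0,1)$. The centering $M(\hat\beta)$ may be replaced by $M^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:long}. The limit does not depend on the design, which need not converge. When $\alpha>p$, the theorem allows $T$ to be much smaller than $\sqrt n$, where a bias of order $1/T$ would invalidate the interval.

\section{Asymptotics for short follow-up}\label{sec:short}

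For fixed $T$, the bound of Theorem~\ref{thm:long} levels off as $n$ grows. A much smaller error is possible if the assignment probabilities are known.

Take an integer $J$ with $1\le J\le T/3$. Divide $\cS$ into cells $D$ of side $2^{-J}$ and volume $|D|$, and put $\eta=k_-/k_+^2$. With the patient index suppressed, define
\[
W_{D,j}=\frac{\eta\one_D(S_{2j})}{|D|}\prod_{j'<j}\Bigl\{1-\frac{\eta\one_D(S_{2j'})}{|D|}\Bigr\},\qquad j=1,\ldots,J,
\]
and
\begin{equation}\label{eq:short}
Y(\beta)=\sum_{j=1}^J\sum_{l=0}^{J-1}\Bigl\{\sum_DR(D)W_{D,j}\Bigr\}\Bigl\{\prod_{t<2j}\frac{\one(A_t=a_1)}{\mu_t(A_t)}\Bigr\}\Bigl\{\prod_{t=2j}^{2j+l}\frac{\pi_\beta(A_t;S_t)}{\mu_t(A_t)}\Bigr\}\gamma^lU_{2j+l}.
\end{equation}
Patients who visit $D$ more often are overrepresented among visits to $D$. The weights $W_{D,j}$ correct for this through repeated visits. Let $\check M(\beta)$ be the average of \eqref{eq:short} over patients, with $\check M=0$ if $J=0$.

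\begin{theorem}[Short follow-up]\label{thm:short}
Let Assumptions~\ref{ass:types} and~\ref{ass:design} hold. Take $J=\lfloor\min\{T/3,c_0\sqrt{\log n}\}\rfloor$ for a sufficiently small constant $c_0$. Then, for all $n,T\ge2$,
\[
\Bigl(\E\sup_\cB|\check M-M|^2\Bigr)^{1/2}\le C\exp\bigl(-c\min\{T,\sqrt{\log n}\}\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:short}. Letting $n\to\infty$ shows that $T$ decisions per patient identify every policy value to within $Ce^{-cT}$.

\section{The trade-off between cohort size and follow-up}\label{sec:minimax}

Let $\cE(n,T)$ be the infimum of those $\varepsilon$ for which some design and some $C(\cB)$-valued estimator $\tilde M$ satisfy
\[
\sup_G\P\Bigl(\sup_\cB|\tilde M-M|>\varepsilon\Bigr)\le\frac14 .
\]
The supremum is over all $G$ satisfying Assumption~\ref{ass:types}, and the design may be any that satisfies Assumption~\ref{ass:design}. Define $\cL(n,T)$ in the same way for the regret $M^*-M(\tilde\beta)$ of a data-dependent $\tilde\beta\in\cB$. Maximizing $\tilde M$ shows that $\cL\le2\cE$.

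\begin{theorem}[Minimax rate]\label{thm:minimax}
For all $n,T\ge2$,
\[
c\Bigl\{n^{-1/2}+T^{-\alpha/p}e^{-C\min\{T,\sqrt{\log n}\}}\Bigr\}\le\cL(n,T)\le2\cE(n,T)\le C\Bigl\{n^{-1/2}+T^{-\alpha/p}e^{-c\min\{T,\sqrt{\log n}\}}\Bigr\}.
\]
The upper bound is attained under uniform random assignment. The lower bound remains true if assignment probabilities may be zero. It also holds for estimating $M(\beta)$ at any single $\beta$.
\end{theorem}

Appendix~\ref{app:minimax} contains the proof. In particular, the shortest follow-up that permits the rate $n^{-1/2}$ is
\[
T=n^{p/(2\alpha)}\exp\{-\Theta(\sqrt{\log n})\}.
\]
Let $n^*(\varepsilon,T)$ be the least $n\ge2$ with $\cL(n,T)\le\varepsilon$, and $n^*=\infty$ if there is none.

\begin{corollary}[Three phases]\label{cor:phases}
Fix $\iota>0$. There are constants $c,C$, which may also depend on $\iota$, such that the following hold for all sufficiently small $\varepsilon$.
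\begin{enumerate}[label=(\roman*)]
\item If $2\le T\le c\log(1/\varepsilon)$, then $n^*(\varepsilon,T)=\infty$.
\item If $C\log(1/\varepsilon)\le T\le\varepsilon^{-p/\alpha+\iota}$, then $c\log^2(1/\varepsilon)\le\log n^*(\varepsilon,T)\le C\log^2(1/\varepsilon)$.
\item If $T\ge\varepsilon^{-p/\alpha}\exp\{-c\sqrt{\log(1/\varepsilon)}\}$, then $c\varepsilon^{-2}\le n^*(\varepsilon,T)\le C\varepsilon^{-2}$.
\end{enumerate}
Every design satisfying Assumption~\ref{ass:design} attains the upper bound in (ii) if its probabilities are known. It attains the upper bound in (iii) once $T\ge C\varepsilon^{-p/\alpha}\log(1/\varepsilon)$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

When patients have their own dynamics, the number of transitions $nT$ is a poor measure of the size of a study. Enrollment controls sampling error, including the noise within trajectories. Follow-up controls how finely each patient's state space is resolved. Enrollment can replace it only at the rate $\exp(-c\sqrt{\log n})$. The estimator of Section~\ref{sec:short} has very large weights and serves mainly to show that this rate is correct. The estimator \eqref{eq:estimator} is the one suited to inference.

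The results have several limits. We assume transition densities bounded above and below, which \citet{GK2026} do not, and the tuning constants depend on these bounds. The lower bound uses an unknown utility law and densities that are rough in the next state. Smoothness in that argument may lower the required follow-up. It also uses initial distributions that depend on the type. If all patients began from $R$, one could evaluate a prespecified policy simply by running it from the first decision.

We have not identified the constant multiplying $\sqrt{\log n}$. We have shown that the full rate of Theorem~\ref{thm:minimax} is attainable only under uniform assignment. Under arbitrary designs, we obtain the smaller of the bounds in Theorems~\ref{thm:long} and~\ref{thm:short}. Finally, our target is the best policy common to all patients. The corresponding trade-off for the value of individually optimal policies remains to be found.

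\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:setup}

Fix a type and $\beta\in\cU$, and drop them from the notation. Define $Ph(x)=\int k(s'\mid x)\bar h(s')\,ds'$. The operators $\Pi_m$ are uniformly bounded in supremum norm and reproduce polynomials on each cell. Taylor's theorem therefore gives $\|f-\Pi_mf\|_\infty\le Cm^{-\alpha}$ for $f=r$ and for $f=k(s'\mid\cdot)$. Integrating over $s'$, we get, for every $m$,
\begin{equation}\label{eq:smoothing}
\|Ph\|_\infty\le\kappa\|h\|_\infty,\qquad\|Ph\|_\infty\le C\|h\|_2,\qquad\|(I-\Pi_m)Ph\|_\infty\le Cm^{-\alpha}\|h\|_2 .
\end{equation}
Hence $(I-\gamma P)^{-1}=\sum_j\gamma^jP^j$ is bounded in both norms. The function $Q=(I-\gamma P)^{-1}r$ is holomorphic in $\beta$ and solves $Q=r+\gamma PQ$. Thus
\begin{equation}\label{eq:Q}
\|Q\|_\infty\le C,\qquad\|Q-\Pi_mQ\|_\infty\le Cm^{-\alpha}.
\end{equation}
The formula $v_\omega(\beta)=\int\bar Q\,dR$ extends the value to a bounded holomorphic function on $\cU$. Since $\pi_\beta(a;\cdot)$ is uniformly Lipschitz, $\bar Q$ is uniformly H\"older with exponent $\min\{\alpha,1\}$.

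\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Balls of some fixed radius about the points of $\cB$ lie in $\cU$. The mean value property and Jensen's inequality give $\sup_\cB|F|^2\le C\int_\cU|F|^2$. Take expectations and use that $\cU$ has finite volume.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Measurability is clear from the algorithm. We first construct a norm in which the mean recursion contracts, and then bound one round.

\emph{Step 1: the norm.} Let $\Gamma$ be the matrix defined by $\gamma\Pi_mP(\Phi^\top\theta)=\Phi^\top\Gamma\theta$. By \eqref{eq:smoothing},
\begin{equation}\label{eq:closure}
\sup_x\|\gamma(P\Phi)(x)-\Gamma^\top\Phi(x)\|\le Cm^{-\alpha}.
\end{equation}
Fix $\gamma\kappa<\varrho_0<\varrho_1<\varrho<1$. For $m$ larger than a constant, \eqref{eq:smoothing} gives $\|\gamma\Pi_mPh\|_\infty\le\varrho_0\|h\|_\infty$ and $\|\gamma\Pi_mPh\|_\infty\le C\|h\|_2$. Hence $\|\Gamma^j\|\le C\varrho_0^j$. The norm $N(z)=\sum_{j\ge0}\varrho_1^{-j}\|(\Gamma^\top)^jz\|$ then satisfies
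\begin{equation}\label{eq:norm}
\|z\|\le N(z)\le C\|z\|,\qquad N(\Gamma^\top z)\le\varrho_1N(z).
\end{equation}

\emph{Step 2: the vector $\xi$.} In this step and the next, $C$ does not depend on the tuning constants. For large $T$, we have $b_l\ge\max\{2,T/(4L),T/(4l^2)\}$. So $\eta_l\sup_x\|\Phi(x)\|^2\le C\Lambda c_*$, which we will make at most one.

Fix a round $l$ with first time $t_l$. Let $\xi_t$ be the value of $\xi$ just before time $t$ is processed, and let $\xi_{\rm end}$ be its final value. Expanding the square gives
\[
\|\xi_{t+1}\|^2\le\|\xi_t\|^2-\eta_l|\Phi(X_t)^\top\xi_t|^2 .
\]
Summing over the round and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:round}
\sum_{t\in\text{round }l}|Z_t|^2\le\eta_l\|\nu_l\|^2,\qquad\sum_{t\in\text{round }l}|Z_t|\le\sqrt\Lambda\,\|\nu_l\| .
\end{equation}
For $t>t_l$, the vector $\xi_t$ is $\cF_{t-1}^+$-measurable. Given $\cF_{t-1}^+$, the pair $X_t$ has density at least $c_1=k_-\mu_-$. By \eqref{eq:basis}, $\E[|\Phi(X_t)^\top\xi_t|^2\mid\cF_{t-1}^+]\ge c_1\|\xi_t\|^2$. Therefore
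\begin{equation}\label{eq:leftover}
\E[\|\xi_{\rm end}\|^2\mid\cF_{t_l}]\le(1-c_1\eta_l)^{b_l-1}\|\nu_l\|^2\le e^{-c_1\Lambda/2}\|\nu_l\|^2 .
\end{equation}

\emph{Step 3: contraction.} All sums in this step are over round $l$. Since $\sum_tZ_t\Phi(X_t)=\nu_l-\xi_{\rm end}$,
\begin{align*}
\nu_{l+1}={}&\Gamma^\top\nu_l+(I-\Gamma^\top)\xi_{\rm end}+\sum_tZ_t\{\gamma(P\Phi)(X_t)-\Gamma^\top\Phi(X_t)\}\\
&+\gamma\sum_tZ_t\{\bar\Phi(S_{t+1})-(P\Phi)(X_t)\}.
\end{align*}
The terms of the last sum have mean zero given $\cF_t^+$. By \eqref{eq:round}, its conditional second moment is at most $\kappa^2\eta_l\sup_x\|\Phi(x)\|^2\|\nu_l\|^2$. Combining this with \eqref{eq:closure}--\eqref{eq:leftover} gives
\[
\E[N(\nu_{l+1})^2\mid\cF_{t_l}]^{1/2}\le\Bigl\{\varrho_1+C\bigl(e^{-c_1\Lambda/4}+\sqrt\Lambda\,m^{-\alpha}+\sqrt{\Lambda c_*}\bigr)\Bigr\}N(\nu_l).
\]
Choose $C_*$ so that $\varrho^L\le T^{-\alpha/p}$. Then choose $\Lambda$ large, $c_*$ small and $T_0$ large, in that order, so that the earlier requirements hold and the factor in braces is at most $\varrho$. It follows that $\E\|\nu_l\|^2\le C\varrho^{2l}\|\nu\|^2$ for $l\le L+1$.

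\emph{Step 4: conclusion.} Sum \eqref{eq:round} over $l$, using $\eta_l\le4\Lambda l^2/T$ for the first bound and Minkowski's inequality for the second. This proves \eqref{eq:weights}. Summing the updates over all rounds gives
\[
\sum_tZ_t\{\Phi(X_t)-\gamma\bar\Phi(S_{t+1})\}=\nu-\nu_{L+1}.
\]
Write $h=\Phi^\top\theta+(h-\Pi_mh)$ with $\theta=\int\Phi h$. The quantity inside the square in \eqref{eq:balance} is then at most
\[
\|h\|_2\|\nu_{L+1}\|+2\|h-\Pi_mh\|_\infty\sum_t|Z_t| .
\]
Since $\varrho^L\le T^{-\alpha/p}\le m^{-\alpha}$, this proves \eqref{eq:balance}.
\end{proof}

\section{Proofs for Section~\ref{sec:long}}\label{app:long}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The values are bounded, so we may assume $T\ge T_0$. Condition on the types and fix $\beta\in\cU$. For one patient, put $\theta=\int\Phi Q$ and $\epsilon_t=U_t+\gamma\bar Q(S_{t+1})-Q(X_t)$. Then $|\epsilon_t|\le C$ and $\E[\epsilon_t\mid\cF_t^+]=0$. Applying \eqref{eq:balance} to $h=Q$ and using \eqref{eq:Q}, we obtain, for every fixed $\nu$,
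\begin{equation}\label{eq:expansion}
\nu^\top(\hat\theta_\beta-\theta)=\sum_tZ_t\epsilon_t+B,\qquad\E|B|^2\le Cm^{-2\alpha}\|\nu\|^2 .
\end{equation}
Since $R$ has a bounded density, Bessel's inequality gives $\|\nu_\beta\|\le C$. By \eqref{eq:Q}, $|\nu_\beta^\top\theta-v_\omega(\beta)|\le Cm^{-\alpha}$. Hence
\[
\hat v_i(\beta)-v_{\omega_i}(\beta)=\sum_tZ_t^i\epsilon_t^i+B_i,\qquad\E|B_i|^2\le Cm^{-2\alpha}.
\]
The variables $Z_t^i\epsilon_t^i$ are orthogonal. For different times this is the martingale property. For different patients at one time, it follows from conditional independence given $\cF_t^+$. By \eqref{eq:weights} and Jensen's inequality,
\[
\E|\hat M(\beta)-M_n(\beta)|^2\le\frac C{nT}+Cm^{-2\alpha},
\]
and likewise for a single patient. Here $m^{-\alpha}\le C(\log T/T)^{\alpha/p}$. Unconditionally, $\E|M_n(\beta)-M(\beta)|^2\le C/n$, because the types are independent. Lemma~\ref{lem:uniform} makes all three bounds uniform over $\cB$.
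\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Proof of (i).} The hypothesis forces $T\to\infty$, so the first assertion follows from Theorem~\ref{thm:long}. The functions $v_\omega$ are uniformly bounded and holomorphic on $\cU$, hence uniformly Lipschitz on $\cB$. The class $\{\omega\mapsto v_\omega(\beta):\beta\in\cB\}$ is therefore Donsker \citep[Example~19.7]{vdV1998}. This gives the weak limit of $\sqrt n(M_n-M)$, and so of $\mathbb Z_n=\sqrt n(\hat M-M)$.

\emph{Proof of (ii).} We adapt the argument for Theorem~4.5 of \citet{GK2026} to a set of maximizers. Let $\beta'$ be a point of $\cB^*$ nearest to $\hat\beta$. Uniform consistency and compactness give $\|\hat\beta-\beta'\|\to0$ in probability. Since $\hat M(\hat\beta)\ge\hat M(\beta')$, asymptotic equicontinuity yields
\[
0\le\sqrt n\{M^*-M(\hat\beta)\}\le\mathbb Z_n(\hat\beta)-\mathbb Z_n(\beta')=o_\P(1).
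\]
The second assertion follows from
\[
\max_{\cB^*}\mathbb Z_n\le\sqrt n\{\hat M(\hat\beta)-M^*\}\le\mathbb Z_n(\hat\beta)\le\max_{\cB^*}\mathbb Z_n+o_\P(1).
\]

\emph{Proof of (iii).} Uniformly in $\beta$, the statistic $\hat\sigma(\beta)$ differs from the empirical standard deviation of the $v_{\omega_i}(\beta)$ by at most $(n^{-1}\sum_i\sup_\cB|\hat v_i-v_{\omega_i}|^2)^{1/2}$. This is $o_\P(1)$ by Theorem~\ref{thm:long}. The uniform law of large numbers and continuity of $\sigma$ give $\hat\sigma(\hat\beta)\to\sigma(\beta^*)$ in probability. Now apply (ii) and Slutsky's theorem.
\end{proof}

\section{Proof for Section~\ref{sec:short}}\label{app:short}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
If $J=0$, then $\min\{T,\sqrt{\log n}\}$ is bounded and there is nothing to prove. Let $J\ge1$ and fix $\beta\in\cU$.

\emph{Bias.} Each summand of \eqref{eq:short} contains one factor $1/\mu_t(A_t)$ for every time up to that of its utility. Taking conditional expectations backward in time cancels all assignment probabilities. Thus
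\[
\E[Y(\beta)\mid\cF_1]=\sum_DR(D)\int V_J\,d\lambda_D,\qquad\lambda_D(ds)=\sum_{j=1}^J\E_1[W_{D,j};\,S_{2j}\in ds].
\]
Here $\E_1$ refers to the patient's chain started at $S_1$ under constant treatment $a_1$. The function $V_J$ is the value truncated after $J$ steps, so $\|V_J-\bar Q\|_\infty\le C(\gamma\kappa)^J$.

We claim that $\lambda_D$ is a nonnegative measure on $D$ with mass close to one. Consider the two-step kernel
\[
K_D(s''\mid s)=\int k(s'\mid s,a_1)\Bigl\{1-\frac{\eta\one_D(s')}{|D|}\Bigr\}k(s''\mid s',a_1)\,ds' .
\]
It satisfies $K_D\ge k_--\eta k_+^2=0$ and $\int K_D(s''\mid s)\,ds''\le1-\eta k_-$. By the Markov property,
\[
\vartheta_j(ds):=\E_1\Bigl[\prod_{j'<j}\Bigl\{1-\frac{\eta\one_D(S_{2j'})}{|D|}\Bigr\};\,S_{2j-1}\in ds\Bigr]
\]
is obtained from the point mass at $S_1$ by $j-1$ applications of $K_D$. It is therefore nonnegative, with mass at most $(1-\eta k_-)^{j-1}$. The $j$th term of $\lambda_D$ has density $\eta|D|^{-1}\one_D(s)\int k(s\mid s_0,a_1)\,\vartheta_j(ds_0)\ge0$. The sum of the $W_{D,j}$ telescopes, so
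\[
\lambda_D(D)=1-\vartheta_{J+1}(\cS)\in[1-(1-\eta k_-)^J,\,1].
\]
This proves the claim. Since $\bar Q$ varies by at most $C2^{-J\min\{\alpha,1\}}$ on a cell, we conclude that
\begin{equation}\label{eq:shortbias}
|\E[Y(\beta)\mid\cF_1]-v_\omega(\beta)|\le Ce^{-cJ}.
\end{equation}

\emph{Variance.} Let $Y_i$ be \eqref{eq:short} for patient $i$. Then $|Y_i|\le J^2(C2^{Jp})^J\le e^{CJ^2}$. The same backward integration shows that $\E[Y_i\mid\cF_{t+1}]$ involves no assignment probability chosen after time $t$. It is a function of $\omega_i$, of $\mu_1^i,\ldots,\mu_t^i$, and of patient $i$'s own data through $S_{t+1}^i$. Given $\cF_t$, the increments $\E[Y_i\mid\cF_{t+1}]-\E[Y_i\mid\cF_t]$ are therefore independent over $i$. It follows that the variables $Y_i-\E[Y_i\mid\cF_1]$ are orthogonal.

Together with \eqref{eq:shortbias} and $\E|M_n(\beta)-M(\beta)|^2\le C/n$, this gives
\[
\E|\check M(\beta)-M(\beta)|^2\le C\bigl(e^{CJ^2}/n+e^{-cJ}\bigr).
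\]
For small $c_0$ we have $e^{CJ^2}\le\sqrt n$, and $n^{-1/2}\le Ce^{-\sqrt{\log n}}$. Lemma~\ref{lem:uniform} completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
\emph{Step 1: reduction to testing.} Put $\varsigma(a_1)=1$ and $\varsigma(a)=-1$ otherwise, and let $\bar\varsigma_\beta(s)=2\pi_\beta(a_1;s)-1$. Since $\cB$ has nonempty interior, we can fix $\beta',\beta''\in\cB$ with $\bar\varsigma_{\beta''}>\bar\varsigma_{\beta'}$ almost everywhere. It suffices to increase one coordinate of $\beta_1$.

We use types indexed by a density $g$ and a function $f:\cS\to[-1,1]$. The states $S_1,\ldots,S_{T+1}$ are independent with density $g$, whatever the treatments. Given the states, $Y_1,\ldots,Y_T\in\{-1,1\}$ are independent with means $f(S_t)$. The utility is $U_t=\varsigma(A_t)Y_t$. Then
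\begin{equation}\label{eq:lowervalue}
v_\omega(\beta)=\int\bar\varsigma_\beta f\,dR+\frac\gamma{1-\gamma}\int\bar\varsigma_\beta fg\,ds .
\end{equation}
Under any design, the data can be simulated from the array $(S_t^i,Y_t^i)$ and independent randomness, without knowledge of $G$.

Suppose that populations $G_+$ and $G_-$ induce laws of this array within total variation distance $1/4$. Suppose also that their values satisfy $M_-=-M_+$. For any $\tilde\beta$, the two regrets add up to $\max M_+-\min M_+$. Under one of the two populations, the regret is then at least half this amount with probability at least $3/8$. Therefore
\begin{equation}\label{eq:twopoint}
\cL(n,T)\ge\tfrac12\{M_+(\beta'')-M_+(\beta')\}.
\end{equation}

\emph{Step 2: the term $n^{-1/2}$.} Take $g\equiv1$. Let $f\equiv1$ with probability $1/2\pm c/\sqrt n$ under $G_\pm$, and $f\equiv-1$ otherwise. For small $c$, Pinsker's inequality bounds the total variation distance between the laws of the $n$ types by $1/4$. Equations \eqref{eq:lowervalue} and \eqref{eq:twopoint} give $\cL\ge cn^{-1/2}$. This proves the lower bound when $T\ge n^{p/(2\alpha)}$, so assume from now on that $T<n^{p/(2\alpha)}$.

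\emph{Step 3: two populations.} Let
\[
J=\min\Bigl\{T+1,\ \bigl\lceil\sqrt{\log\{4n(T+1)\}}\,\bigr\rceil\Bigr\},\qquad m=m_0\bigl\lceil\{(T+1)e^J\}^{1/p}\bigr\rceil,
\]
where $m_0$ is a large integer constant. Then $J\le C\min\{T,\sqrt{\log n}\}$. Divide $\cS$ into $m^p$ cells, and halve each cell along the first coordinate. Let $\chi$ equal $1$ on the first halves and $-1$ on the second halves. Fix a smooth, nonzero $b_0\ge0$ with compact support in $(0,1/2)\times(0,1)^{p-1}$, and let $b(s)=b_0(ms\bmod1)$. Thus $\chi=1$ wherever $b\ne0$. Put $\rho=\min\{1/2,1-k_-,k_+-1\}$ and $\tau=cm^{-\alpha}$.

To draw a type from $G_\pm$, draw independent variables $I_D\sim\mathrm{Binomial}(J,1/2)$, one for each cell $D$. Set $u_D=-1+2I_D/J$ and $y_D=\pm(-1)^{I_D}$. For $s\in D$, let
\[
g(s)=1+\rho u_D\chi(s),\qquad f(s)=\frac{\tau y_Db(s)}{1+\rho u_D}.
\]
The density $g$ lies in $[k_-,k_+]$ and gives mass $m^{-p}$ to each cell. The function $f$ is a sum of disjointly supported smooth bumps of width $1/m$ and height $O(\tau)$. Assumption~\ref{ass:types} therefore holds if the constant in $\tau$ is small.

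For a smooth function $\phi$ on $[-1,1]$, the mean value theorem for $J$th differences gives
\begin{equation}\label{eq:difference}
\E[(-1)^{I_D}\phi(u_D)]=2^{-J}\sum_{j=0}^J(-1)^j\binom Jj\phi\Bigl(-1+\frac{2j}J\Bigr)=(-J)^{-J}\phi^{(J)}(u)
\end{equation}
for some $u\in[-1,1]$. This vanishes for polynomials of degree less than $J$. For $\phi(u)=1/(1+\rho u)$, it equals
\[
\Delta=\frac{J!\,\rho^J}{J^J(1+\rho u)^{J+1}}\ge\frac12\Bigl(\frac\rho{2e}\Bigr)^J .
\]

\emph{Step 4: separation.} On $D$ we have $fg=\tau y_Db$, which has mean zero. Also $\E_\pm f=\pm\tau\Delta b$. By \eqref{eq:lowervalue},
\[
M_\pm(\beta)=\pm\tau\Delta\int\bar\varsigma_\beta\,b\,dR .
\]
For integrable $h$, we have $\int hb\to\int b_0\int h$ as $m\to\infty$. This is clear for continuous $h$ and follows in general by approximation in $L^1$. Since $R$ has a density, a large enough $m_0$ ensures that
\begin{equation}\label{eq:separation}
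M_+(\beta'')-M_+(\beta')\ge c\tau\Delta\ge cT^{-\alpha/p}e^{-CJ}.
\end{equation}

\emph{Step 5: indistinguishability.} Given the type, one patient's array has the following density with respect to the uniform distribution, where we set $Y_{T+1}=0$:
\[
\prod_D\ \prod_{t\le T+1:\,S_t\in D}\{1+\rho u_D\chi(S_t)+\tau y_DY_tb(S_t)\}.
\]
Its expectation under $G_\pm$ factors over cells. Suppose that $D$ contains at most $J$ of the states. Since $y_D^2=1$, its factor has the form $\phi_0(u_D)+y_D\phi_1(u_D)$, where $\phi_0,\phi_1$ are polynomials and $\deg\phi_1<J$. By \eqref{eq:difference}, this factor has the same expectation under $G_+$ and $G_-$.

The two densities of the full array thus agree unless some patient has more than $J$ states in one cell. If $J=T+1$, this cannot happen. Otherwise, the cell labels are independent and uniform under both populations, so the event has probability at most
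\[
n\binom{T+1}{J+1}m^{-pJ}\le n(T+1)\Bigl(\frac{T+1}{m^p}\Bigr)^J\le n(T+1)e^{-J^2}\le\frac14 .
\]
The total variation distance is therefore at most $1/4$. Combining \eqref{eq:twopoint} and \eqref{eq:separation} with Step~2 proves the lower bound.

No step used positivity of the assignment probabilities. For estimation at a single $\beta$, take $\varsigma\equiv1$. The two values then differ by at least $cn^{-1/2}$ in Step~2 and by at least $c\tau\Delta$ in Step~4, and the same testing argument applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Assign treatments independently and uniformly, so that patients are independent. Put $\varkappa=\sqrt{\log n}$. We may assume that $n$ exceeds a large constant. By Markov's inequality, bounds on the root mean square of the uniform error suffice.

If $T\ge n^{p/\alpha}$, Theorem~\ref{thm:long} gives error $Cn^{-1/2}$. If $\log T\le c_2\varkappa$ for a small constant $c_2$, Theorem~\ref{thm:short} gives the result, because half of its exponent absorbs the factor $T^{\alpha/p}$. It remains to treat
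\begin{equation}\label{eq:regime}
c_2\varkappa<\log T<(p/\alpha)\varkappa^2 .
\end{equation}
Let $J=\lfloor c_3\varkappa\rfloor\ge1$, with $c_3\le1$ chosen in Step~6.

\emph{Step 1: independent segments.} Put $T'=\lfloor T/(2J+6)\rfloor$. From each trajectory take $J+3$ segments of $T'$ transitions, each preceded by a gap of $T'$ transitions. The state chain has transition density at least $k_-$. From any state, its law after $T'$ steps is thus within $(1-k_-)^{T'}$ of stationarity in total variation. By \eqref{eq:regime}, $n(J+3)(1-k_-)^{T'}\le1/8$ for large $n$. At a cost of $1/8$ in probability, we may therefore assume that, given the types, all segments are independent and stationary.

In Steps~1--5, fix a patient and $\beta\in\cU$, and condition on the type. The stationary density $g$ of $X_t$ lies in $[k_-/K,k_+/K]$. Write $O_t=(X_t,U_t,S_{t+1})$. For any square-integrable $h$, an average over one segment satisfies
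\begin{equation}\label{eq:mixing}
\Var\Bigl\{\frac1{T'}\sum_th(O_t)\Bigr\}\le\frac C{T'}\,\E|h(O_1)|^2 .
\end{equation}
Indeed, the density bounds show that $\E[h(O_{t+2})\mid S_{t+1}]$ is bounded by $C(\E|h(O_1)|^2)^{1/2}$. Each further step contracts oscillations by $1-k_-$, so the covariances decay geometrically.

\emph{Step 2: the estimator.} Let $m$ and $\Phi$ be given by \eqref{eq:tuning} with $T'$ in place of $T$. Put $\delta=m^{-\alpha}$ and $\upsilon=1/T'+\delta^2$. Let $\Psi$ be the finer basis at resolution $2^Jm$, with projection $\Pi'$. Its span contains that of $\Phi$, and $\sup_x\|\Psi(x)\|^2\le C2^{Jp}T'$.

From the first segment, compute $\hat Q=\Phi^\top\hat\theta_\beta$ and $\hat V=\bar\Phi^\top\hat\theta_\beta$. On the second, run Algorithm~\ref{alg:weights} with input $\nu_\beta$ and set
\[
\hat d=\int\bar\Psi\,dR+\gamma\sum_tZ_t\bar\Psi(S_{t+1}).
\]
Let $\hat\Sigma_1,\ldots,\hat\Sigma_J$ be the averages of $\Psi(X_t)\Psi(X_t)^\top$ over the next $J$ segments. With $\eta=K/k_+$, define
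\[
\hat w(x)=\eta\,\Psi(x)^\top\sum_{j=0}^J(I-\eta\hat\Sigma_1)\cdots(I-\eta\hat\Sigma_j)\,\hat d .
\]
On the last segment, compute
\[
Y(\beta)=\int\hat V\,dR+\frac1{T'}\sum_t\hat w(X_t)\{U_t+\gamma\hat V(S_{t+1})-\hat Q(X_t)\}.
\]
The estimator $\tilde M(\beta)$ is the average of $Y(\beta)$ over patients.

Write $\langle h,h'\rangle=\int hh'$. Define $d\in L^2$ by $\langle d,(I-\gamma P)h\rangle=\int\bar h\,dR$ for all $h\in L^2$. Then $\|d\|_2\le C$. Put $e=\hat Q-Q$, which is independent of $\hat w$. The Bellman equation gives
\begin{equation}\label{eq:dr}
\E[Y(\beta)\mid\hat Q,\hat w]-v_\omega(\beta)=\langle d-g\hat w,(I-\gamma P)e\rangle .
\end{equation}

\emph{Step 3: bounds for $e$.} Apply \eqref{eq:expansion} with $\nu=\int\Phi h$ and with $\nu=\Phi(x)$, and use \eqref{eq:weights} and \eqref{eq:Q}. For fixed $h\in L^2$ and $x\in\cX$, this gives
\begin{equation}\label{eq:ebounds}
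|\E\langle h,e\rangle|\le C\delta\|h\|_2,\qquad\E|\langle h,e\rangle|^2\le C\upsilon\|h\|_2^2,\qquad\E|e(x)|^2\le CT'\upsilon .
\end{equation}
In particular, $\|\E e\|_2\le C\delta$.

\emph{Step 4: bounds for $\hat w$.} Let $h=\Psi^\top z$ with $\|z\|=1$, and put $F=P(I-\gamma P)^{-1}h$. By \eqref{eq:smoothing}, $\|F\|_\infty\le C$ and $\|F-\Pi_mF\|_\infty\le C\delta$. Since $Ph=F-\gamma PF$ and $Z_t$ is $\cF_t^+$-measurable, \eqref{eq:balance} gives
\[
\E\sum_tZ_t\bar h(S_{t+1})=\E\sum_tZ_t\{F(X_t)-\gamma\bar F(S_{t+1})\}=\int\bar F\,dR+O(\delta).
\]
Also $\langle d,h\rangle=\int(\bar h+\gamma\bar F)\,dR$. Taking the supremum over $z$ yields $\|\E\hat d-\int\Psi d\|\le C\delta$.

The matrix $\Sigma=\E\hat\Sigma_j=\int g\Psi\Psi^\top$ satisfies $\|I-\eta\Sigma\|\le1-k_-/k_+$. By independence, $\|\E\hat w\|_2\le C$ and
\[
\int\Psi g\,\E\hat w=\eta\Sigma\sum_{j=0}^J(I-\eta\Sigma)^j\,\E\hat d=\{I-(I-\eta\Sigma)^{J+1}\}\E\hat d .
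\]
Consequently,
\begin{equation}\label{eq:wmean}
\|d-g\,\E\hat w\|_2\le C,\qquad\|\Pi'(d-g\,\E\hat w)\|_2\le C(\delta+e^{-cJ}).
\end{equation}

For the second moment, split $\bar\Psi(S_{t+1})$ into $(P\Psi)(X_t)$ and a martingale difference. The first part has norm at most $C$ by \eqref{eq:smoothing}. So \eqref{eq:weights} gives $\E\|\hat d\|^2\le C2^{Jp}$. Applying \eqref{eq:mixing} to each coordinate gives $\E\|(I-\eta\hat\Sigma_j)z\|^2\le C2^{Jp}\|z\|^2$ for fixed $z$. Conditioning on one factor at a time, we obtain
\begin{equation}\label{eq:wsecond}
\E\|\hat w\|_2^2\le(J+1)^2(C2^{Jp})^{J+1}\le e^{CJ^2}.
\end{equation}

\emph{Step 5: bias and variance of $Y$.} Let $h=(I-\gamma P)\E e$, so that $\|h\|_2\le C\delta$. We have $h=\E\hat Q-Q-\gamma P\,\E e$, and $\E\hat Q$ lies in the span of $\Psi$. By \eqref{eq:smoothing} and \eqref{eq:Q}, $\|h-\Pi'h\|_2\le C2^{-J\alpha}\delta$. Take expectations in \eqref{eq:dr}, split $h$ into $\Pi'h$ and $h-\Pi'h$, and use \eqref{eq:wmean}. This gives
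\begin{equation}\label{eq:midbias}
|\E Y(\beta)-v_\omega(\beta)|=|\langle d-g\,\E\hat w,h\rangle|\le C\delta(\delta+e^{-cJ}).
\end{equation}

Given $\hat w$, the right side of \eqref{eq:dr} is a linear functional of $e$ with norm at most $C(1+\|\hat w\|_2)$. By \eqref{eq:ebounds} and \eqref{eq:wsecond}, its second moment is at most $e^{CJ^2}\upsilon$. By \eqref{eq:mixing}, the expected conditional variance of $Y(\beta)$ given $(\hat Q,\hat w)$ is at most
\[
\frac C{T'}\,\E\int|\hat w(x)|^2\{1+|e(x)|^2+\|e\|_2^2\}\,dx\le e^{CJ^2}\upsilon .
\]
The last inequality uses the independence of $e$ and $\hat w$ and the pointwise bound in \eqref{eq:ebounds}. Hence $\E|Y(\beta)|^2\le C+e^{CJ^2}\upsilon$, with $C$ independent of $c_3$.

\emph{Step 6: averaging over patients.} We have $\delta\le C(J\log T/T)^{\alpha/p}$. By \eqref{eq:regime}, $J\log T\le C\min\{\varkappa^3,\sqrt T\}$ and $\delta\le Ce^{-c\varkappa}$. So the bias \eqref{eq:midbias} is at most $CT^{-\alpha/p}e^{-c\varkappa}$. Also $\upsilon\le CT^{-a}$, where $a=\min\{1/2,\alpha/p\}$.

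Put $a'=ap/(8\alpha)\le1/8$, and choose $c_3$ so that $e^{CJ^2}\le n^{a'}$. Patients are independent, so the variance of $\tilde M(\beta)$ is at most $C(1+n^{a'}T^{-a})/n$. If $T^a\ge n^{a'}$, this is at most $C/n$. Otherwise $T^{-\alpha/p}\ge n^{-1/8}$, and the standard deviation is at most
\[
Cn^{-7/16}\le CT^{-\alpha/p}n^{-1/4}\le CT^{-\alpha/p}e^{-\varkappa}.
\]
These bounds are uniform over $\beta\in\cU$, and $\tilde M$ is holomorphic. Lemma~\ref{lem:uniform} and Markov's inequality at level $1/8$ complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phases}]
For (i), Theorem~\ref{thm:minimax} gives $\cL\ge cT^{-\alpha/p}e^{-CT}>\varepsilon$ for every $n$.

In (ii), $T^{-\alpha/p}\ge\varepsilon^{1-\iota\alpha/p}$. So $\cL\le\varepsilon$ forces $e^{-C\sqrt{\log n}}\le C\varepsilon^{\iota\alpha/p}$, which is the lower bound on $n^*$. Conversely, Theorem~\ref{thm:short} gives regret at most $\varepsilon$ with probability at least $3/4$ once both $T$ and $\sqrt{\log n}$ exceed $C\log(1/\varepsilon)$. This holds under any design with known probabilities.

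In (iii), the lower bound follows from $\cL\ge cn^{-1/2}$. For the upper bound, take $n=\lceil C\varepsilon^{-2}\rceil$ in Theorem~\ref{thm:minimax}. Its second term is $o(\varepsilon)$ if the constant $c$ in (iii) is small. For an arbitrary design and $T\ge C\varepsilon^{-p/\alpha}\log(1/\varepsilon)$, use Theorem~\ref{thm:long} instead.
\end{proof}

\end{document}
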